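\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\up}{\overline{P}}
\newcommand{\lo}{\underline{P}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\allowdisplaybreaks

\title{\Large Sharp Bounds under Dynamic Selection from Combined Data\\ with Bounded Latent Confounding and Noncompliance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the average treatment effect on the treated survivors (ATETS) when a randomized and externally valid short-term experiment is combined with long-term observational data. \citet{ps} bound this parameter for two binary periods under full compliance and latent unconfoundedness. We derive its sharp bounds for any horizon and any bounded outcome, allowing arbitrary noncompliance and a failure of latent unconfoundedness up to a given odds ratio. We assume overlap and, as they do, impose each assumption on one treatment state at a time. Each bound is obtained from the zero of an explicit monotone function, and has a closed form for a binary outcome under full compliance. The bounds in their main theorem turn out to be valid but not sharp: they can have width one when the identified set is arbitrarily short. Two further results are proved. First, if selection is unrestricted and the final outcome is not constrained by the earlier history, no short-term experiment yields bounds narrower than the range of the outcome. Second, for binary histories and full compliance, we give explicit sharp bounds under monotone treatment response, for every horizon and every odds ratio.
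\end{abstract}

\newpage

\section{Introduction}

A job training program is often judged by what it does for people who stay out of work for a long time. Who these people are depends on the program itself, so the treated and untreated individuals who remain unemployed are not comparable even after randomization. \citet{vrw} deal with this dynamic selection through the average treatment effect on the treated survivors (ATETS), which they bound with a long-term experiment.

Long-term experiments are scarce. Following \citet{aci}, \citet{ps} replace them with a short-term experiment and a long-term observational sample. Their main result, Theorem 4.1, gives Fr\'echet--Hoeffding bounds for the counterfactual term of the ATETS.\footnote{Our references to their numbered statements and estimates are to the arXiv version of March 2024. We have not compared it with the journal version.} It concerns two binary periods, full compliance, and latent unconfoundedness (LU), which says that the short-term potential outcome accounts for all selection in the observational sample. These conditions identify the survival rate and both marginal distributions of the potential outcomes, so that only a copula is unknown. However, LU is a strong assumption, and participants in experiments often ignore their assignment. Park and Sasaki name noncompliance as a topic for future work. When either condition fails, the marginal distributions and the size of the survivor population may be unknown as well.

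This paper finds the sharp bounds on the ATETS in this larger model. We keep random assignment and external validity, assume overlap, and let LU fail by an odds ratio of at most $\Gamma$. Theorem \ref{thm:main} covers any finite $\Gamma$, any pattern of noncompliance, arbitrary covariates and short-term outcomes, any bounded final outcome, and survival beyond the end of the experiment. It reduces each bound to one scalar equation, which Corollary \ref{cor:binary} solves for a binary outcome under full compliance. In the setting of Park and Sasaki, it shows that their Theorem 4.1 is not sharp, contrary to its statement, and that their condition for informativeness is not necessary (Corollary \ref{cor:lu}).

We add two results. Theorem \ref{thm:negative} shows that, if selection is unrestricted and the final outcome is not constrained by the earlier history, no short-term experiment gives informative bounds. Theorem \ref{thm:mtr} imposes monotone treatment response \citep[MTR;][]{manski} on binary histories of any length, under full compliance and for any $\Gamma$. It gives explicit sharp bounds and the exact condition under which MTR is compatible with the data. Park and Sasaki treat MTR for two periods by numerical optimization.

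Three lines of research are closely related. First, \citet{tp}, \citet{sakaguchi}, and \citet{tabri} show that conditioning on a self-selected treatment tightens Fr\'echet--Hoeffding bounds. This idea is theirs, and Corollary \ref{cor:lu} could also be obtained by combining it with \citet{aci}. Their bounds take the marginal distributions of the potential outcomes as known, whereas Theorems \ref{thm:main} and \ref{thm:mtr} do not. Second, \citet{obradovic} bounds the long-term average treatment effect from the same data as ours, allowing for noncompliance. We use his description of what such an experiment reveals about short-term outcomes. His parameter involves neither a copula nor a latent subpopulation. Third, our relaxation of LU adapts the marginal sensitivity model of \citet{tan}. Sharp bounds on means in that model are due to \citet{dg} and \citet{dgk}. \citet{mpr} treat a wider class of parameters in a single sample, and \citet{ot} add an instrument for the average effect. Our odds ratio conditions on a short-term potential outcome, whose distribution is only partly learned from a second sample.

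What is new here is the joint solution for the unknown marginal distributions, copula, and survivor population. We know of no earlier sharp bounds on the ATETS from combined data under noncompliance or under a bounded failure of LU.

\section{The Baseline Setup}\label{sec:setup}

Let $X$ denote pre-treatment covariates and $W\in\{0,1\}$ the treatment received. Let $H(w)$ be the whole history of outcomes under treatment $w$, and $H=H(W)$ the realized history. All variables take values in standard Borel spaces. Three known measurable functions of a history matter: its short-term part $S$, a survival indicator $A\in\{0,1\}$, and a bounded final outcome $Y$, scaled to lie in $[0,1]$. We write $S(w)$, $A(w)$, and $Y(w)$ for their values at $H(w)$. The leading example is
\begin{equation}\label{eq:leading}
H=(Y_1,\dots,Y_T),\quad S=(Y_1,\dots,Y_k),\quad A=1\{Y_1=\dots=Y_{T-1}=0\},\quad Y=Y_T,
\end{equation}
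where $1\le k<T$ and $Y_t$ is employment or earnings in period $t$.

We observe $(X,W,H)$ in the observational sample, $G=O$. In the experimental sample, $G=E$, we observe $(X,Z,W,S)$, where the assignment $Z$ takes finitely many values. The relation between $Z$ and $W$ is unrestricted. We speak of \emph{full compliance} if $Z$ is binary and $W=Z$ in the experiment. The ATETS is
\[
\theta=\E[Y(1)-Y(0)\mid A(1)=1,G=O].
\]
The setting of \citet{ps} is \eqref{eq:leading} with $T=2$, binary outcomes, and full compliance. In that setting, the next two assumptions are theirs. The version with $Z$ is that of \citet{obradovic}.

\begin{assumption}[Random Assignment]\label{ass:ra}
$Z\indep H(w)\mid X,G=E$ for $w=0,1$.
\end{assumption}

\begin{assumption}[External Validity]\label{ass:ev}
$G\indep H(w)\mid X$ for $w=0,1$.
\end{assumption}

Throughout, $\P(G=g\mid X)$, $\P(Z=z\mid X,G=E)$, and $p_w(X):=\P(W=w\mid X,G=O)$ are almost surely positive for all $g$, $z$, and $w$. We also assume $D_0:=\P(A=1,W=1\mid G=O)>0$.

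\begin{definition}
The identified set consists of the values of $\theta$ under all distributions that satisfy the maintained assumptions and generate the observed data. The sharp bounds $\theta^L$ and $\theta^U$ are its infimum and supremum. As in \citet{ps}, bounds are called informative if their width is less than one.
\end{definition}

For a function $f$ of the history, write
\[
M_w(f\mid x)=\E[f(H)1\{W=w\}\mid X=x,G=O].
\]
Thus $M_w(\cdot\mid x)$ is an observed measure of total mass $p_w(x)$. The \emph{cell} $(x,d)$ consists of the observational units with $X=x$ and $W=d$, and has mass $p=p_d(x)$. We aggregate a function $\psi$ of the cell by
\[
\avg{\psi}=\E[\psi(X,0)+\psi(X,1)\mid G=O],
\]
so that $\avg{p}=1$. Finally, $r_+=\max\{r,0\}$.

\section{Combined Data And No Restriction}

\citet[Corollary 3.1]{ps} show that observational data alone give no informative bounds. This section shows that the conclusion survives the addition of any short-term experiment.

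\begin{theorem}\label{thm:negative}
Suppose that only Assumptions \ref{ass:ra} and \ref{ass:ev} are imposed. Let $H=(H^-,Y)$ range over a product space $\mathcal H^-\times\mathcal Y$ with $\{0,1\}\subset\mathcal Y\subset[0,1]$, and let $S$ and $A$ depend on $H^-$ only. Then the identified set for $\theta$ is an interval that contains zero and has length at least one.
\end{theorem}

Appendix \ref{sec:pf_negative} contains the proof. \citet[Proposition 1]{obradovic} has a related result for the average treatment effect, whose bounds such an experiment leaves unchanged. Since some further restriction is unavoidable, we next ask what can be learned from one that is weaker than LU.

\section{Combined Data And Bounded Latent Confounding}

Consider the odds of not receiving treatment $w$, given the whole potential history and given its short-term part:
\[
\omega_w=\frac{\P(W\ne w\mid X,H(w),G=O)}{\P(W=w\mid X,H(w),G=O)},\qquad
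\bar\omega_w=\frac{\P(W\ne w\mid X,S(w),G=O)}{\P(W=w\mid X,S(w),G=O)}.
\]
Fix a number $\Gamma\in[1,\infty)$.

\begin{assumption}[Bounded Latent Confounding]\label{ass:blc}
For $w=0,1$, almost surely,
\[
\P(W=w\mid X,H(w),G=O)>0\quad\text{and}\quad \bar\omega_w/\Gamma\le\omega_w\le\Gamma\bar\omega_w .
\]
\end{assumption}

The strength of selection on $S(w)$ is left free. For $\Gamma=1$, the assumption is LU together with a latent overlap condition. The latter is needed for the regression functions in the formula of \citet{aci} to be defined.

Let $n_{wz}(s,x)$ be the density of the experimental measure
\[
\eta_{wz}(\cdot\mid x)=\P(S\in\cdot\,,W=w\mid Z=z,X=x,G=E)
\]
with respect to $\P(S\in\cdot\,,W=w\mid X=x,G=O)$. For discrete $S$, it is a ratio of two observed probabilities. Define
\[
\ell_w(s,x)=\Big(\max_z n_{wz}(s,x)-1\Big)_+,\qquad \delta_w(x)=p_{1-w}(x)-M_w(\ell_w\mid x).
\]
Lemma \ref{lem:weights} shows that the densities exist and that $\delta_w\ge0$. Among the observational units with $W\neq w$, the function $\ell_w$ describes the part of the distribution of $S(w)$ that the experiment locates, and $\delta_w$ is the mass that it fails to locate. Full compliance implies $\delta_w=0$.

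For a bounded function $f$ of the history, define
\begin{align*}
\rho_w(f\mid s,x)&=\min_{q\in\mathbb R}\E\big[q+\Gamma(f(H)-q)_+-\Gamma^{-1}(q-f(H))_+\,\big|\,S=s,X=x,W=w,G=O\big],\\
R_w(f\mid x)&=M_w\big(\ell_w\,\rho_w(f)\mid x\big)+\delta_w(x)\esssup_s\rho_w(f\mid s,x),
\end{align*}
where the essential supremum is under the law of $S$ given $(X=x,W=w,G=O)$. The function $\rho_w$ is the worst-case mean of \citet{dgk}, and is the ordinary conditional mean when $\Gamma=1$. Put $R_w^d=M_w$ if $d=w$, and $R_w^d=R_w$ if $d\ne w$. The following function of $\tau\in\mathbb R$ is then identified:
\begin{equation}\label{eq:F}
F_Y(\tau)=\avg{\min_{y\in[0,1]}\Big\{R_1^d\big(A\cdot(Y-\tau-y)\mid x\big)+R_0^d\big((y-Y)_+\mid x\big)\Big\}}.
\end{equation}
Let $F_{1-Y}$ be the same function with $1-Y$ in place of $Y$, and with $S$ and $A$ unchanged.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:ra}, \ref{ass:ev}, and \ref{ass:blc} hold. Then $F_Y$ and $F_{1-Y}$ are continuous, convex, and strictly decreasing. The identified set for $\theta$ is an interval, and the sharp bounds are the unique solutions of
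\[
F_Y(\theta^U)=0\qquad\text{and}\qquad F_{1-Y}(-\theta^L)=0 .
\]
If there is no experiment and only Assumption \ref{ass:blc} is imposed, the same statements hold with $\ell_0=\ell_1=0$.
\end{theorem}

The proof is in Appendix \ref{sec:pf_main}. It removes the unknown denominator of $\theta$ by the device of \citet{dinkelbach}. For given marginal distributions, $y$ is a trimming point as in \citet{hm} and \citet{lee}. A minimax argument then lets us fix $y$ first and optimize over the marginal distributions explicitly.

Under full compliance, the bounds remain sharp if Assumptions \ref{ass:ra} and \ref{ass:ev} are imposed on the pair $(H(1),H(0))$; see Lemma \ref{lem:extension}. We do not claim this under noncompliance.

\subsection{Closed Form for a Binary Outcome}

For a set $C$ of histories, write
\[
\up_w(C)=R_w^d(1_C\mid x),\qquad \lo_w(C)=p-\up_w(C^c),
\]
suppressing the cell $(x,d)$. These are the sharp bounds on $\P(H(w)\in C,W=d\mid X=x,G=O)$. If $d=w$, both equal the observed probability. If $d\ne w$ and compliance is full, then
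\begin{equation}\label{eq:capacity}
\up_w(C)=\int\min\Big\{\Gamma\kappa_w(C\mid s),\ 1-\frac{1-\kappa_w(C\mid s)}{\Gamma}\Big\}\,\sigma_w(ds),
\end{equation}
where $\kappa_w(C\mid s)=\P(H\in C\mid S=s,X=x,W=w,G=O)$ and
\[
\sigma_w=\P(S\in\cdot\mid W=w,X=x,G=E)-\P(S\in\cdot\,,W=w\mid X=x,G=O).
\]

\begin{corollary}\label{cor:binary}
Let Assumptions \ref{ass:ra}, \ref{ass:ev}, and \ref{ass:blc} hold with full compliance and binary $Y$. Put $C_j=\{A=1,Y=j\}$, $C=C_0\cup C_1$, $m=\up_0(Y=0)$, and
\begin{align*}
K&=\avg{\min\{\up_1(C_1),\ m-\lo_1(C_0)\}},\\
K^+&=\avg{\lo_1(C_0)+(\lo_1(C)-m)_+},\\
K^-&=\avg{\up_1(C_1)+\min\{\up_1(C),m\}}.
\end{align*}
Then $\theta^U=K/(K^++K)$ if $K\ge0$, and $\theta^U=K/(K^--K)$ if $K<0$. The same formulas applied to $1-Y$ give $-\theta^L$.
\end{corollary}

The proof, in Appendix \ref{sec:pf_binary}, shows that $F_Y$ is affine on $[-1,0]$ and on $[0,1]$. The survival rate need not be identified.

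\subsection{The Case of Latent Unconfoundedness}

With $\Gamma=1$ and full compliance, $\E[Y(1)\mid A(1)=1,G=O]$ is identified, and so are
\begin{align*}
a&=\P(A(1)=1,W=d\mid X=x,G=O)=R_1^d(A\mid x),\\
b&=\E[Y(0)1\{W=d\}\mid X=x,G=O]=R_0^d(Y\mid x).
\end{align*}
In this notation, the bounds on $\E[Y(0)\mid A(1)=1,G=O]$ in Theorem 4.1 of \citet{ps} are\footnote{This is their equation (11). In their formula for $\E[Y_2(0)\mid G=O]$, we read the experimental average as taken over the control arm.}
\begin{equation}\label{eq:ps}
\frac{\avg{a+b-p}_+}{\avg{a}}\qquad\text{and}\qquad\frac{\min\{\avg{a},\avg{b}\}}{\avg{a}} .
\end{equation}

\begin{corollary}\label{cor:lu}
Under the conditions of Corollary \ref{cor:binary} with $\Gamma=1$, the following bounds are sharp:
\[
\frac{\avg{(a+b-p)_+}}{\avg{a}}\le\E[Y(0)\mid A(1)=1,G=O]\le\frac{\avg{\min\{a,b\}}}{\avg{a}} .
\]
(i) They lie within \eqref{eq:ps}. They equal \eqref{eq:ps} if and only if each of $a+b-p$ and $a-b$ is either nonnegative in almost every cell or nonpositive in almost every cell.\\
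(ii) They are informative if and only if $a>\min\{b,p-b\}$ on a set of cells with positive probability.
\end{corollary}

See Appendix \ref{sec:pf_lu} for the proof. The sharpness argument for \eqref{eq:ps} treats the copula given $G=O$ as unrestricted. It is unrestricted within each cell, but the data identify the marginal distributions cell by cell, and this restricts the aggregate copula. Section \ref{sec:example} shows that the difference can be extreme even without covariates. The numerical program in Section 5 of \citet{ps} does condition on $(X,W)$, so this point does not affect it.

\section{Imposing Monotone Treatment Response}

This section considers \eqref{eq:leading} with $H\in\{0,1\}^T$ and full compliance.

\begin{assumption}[Monotone Treatment Response]\label{ass:mtr}
$Y_t(1)\ge Y_t(0)$ almost surely for $t=1,\dots,T$.
\end{assumption}

We now allow $\Gamma=\infty$, which means that Assumption \ref{ass:blc} is dropped. In that case, the integrand in \eqref{eq:capacity} is one if $C$ contains a history with short-term part $s$, and zero otherwise.

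Order histories coordinatewise. A survivor has one of the two histories $\bz=(0,\dots,0,0)$ and $\be=(0,\dots,0,1)$. A set $B$ is an \emph{upper set} if $v\in B$ and $u\ge v$ imply $u\in B$. Let $\mathcal B$ be the family of upper sets that do not contain $\bz$, including the empty set. Omitting braces around singletons, define for $C\subset\{\bz,\be\}$
\[
V(C)=\min_{B\in\mathcal B:\ B\cap C=\emptyset}\big\{\up_1(B\cup C)-\lo_0(B)\big\},
\]
and define in each cell
\begin{align*}
N^L&=\big(\lo_1(\be)-\up_0(\be)\big)_+,\\
N^U&=\min_{B\in\mathcal B}\big\{\up_1(B\cup\be)-\lo_0(B)\big\},\\
J^L&=\lo_1(\bz)+\max_{B\in\mathcal B}\big\{\lo_0(B)-\up_1(B\setminus\be)\big\},\\
J^U&=\min\big\{V(\{\bz,\be\}),\ V(\bz)+V(\be),\ V(\bz)+\up_0(\be)\big\}.
\end{align*}
The first two quantities will bound the mass of survivors whose effect is one. The last two will bound the mass of survivors whose effect is zero.

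\begin{theorem}\label{thm:mtr}
Consider \eqref{eq:leading} with binary outcomes and full compliance. Let the data be compatible with Assumptions \ref{ass:ra}, \ref{ass:ev}, and \ref{ass:blc} for a given $\Gamma\in[1,\infty]$.\\
(i) The data remain compatible when Assumption \ref{ass:mtr} is added if and only if, in almost every cell,
\begin{equation}\label{eq:test}
\lo_0(B)\le\up_1(B)\quad\text{for all }B\in\mathcal B .
\end{equation}
(ii) In that case, the identified set for $\theta$ under the four assumptions is
\[
\left[\frac{\avg{N^L}}{\avg{N^L+J^U}},\ \frac{\avg{N^U}}{\avg{N^U+J^L}}\right].
\]
\end{theorem}

Appendix \ref{sec:pf_mtr} gives the proof. It finds the four extremes by duality, and uses a network flow argument to show that one distribution attains both $N^U$ and $J^L$, while another attains both $N^L$ and $J^U$. When $\Gamma=1$, \eqref{eq:test} is the condition of \citet{strassen} within each cell. Optimal ordered couplings of known distributions on the real line are studied by \citet{nw} and \citet{cw}. Here the order is partial and, for $\Gamma>1$, one distribution in each cell is unknown.

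For $T=2$, the family $\mathcal B$ has five members: $\emptyset$, $\{11\}$, $\{10,11\}$, $\{01,11\}$, and $\{01,10,11\}$. For larger $T$, it need not be enumerated, because the proof represents each of the four quantities as the value of a minimum cost flow problem with $O(3^T)$ arcs.

The case $\Gamma>1$ is relevant in practice. By Theorem B.1 of \citet{ps}, the value $-0.02$ in row (7) of their Table 1 estimates the average treatment effect under LU. Condition \eqref{eq:test} with $B=\{Y_T=1\}$ and $\Gamma=1$ requires this effect to be nonnegative. If the estimate is taken at face value, MTR can therefore be maintained only by relaxing another assumption, such as LU.

\section{Numerical Illustration}\label{sec:example}

\subsection{Design}

Take \eqref{eq:leading} with $T=2$ and no covariates. In the observational population, $W$ is a fair coin and
\[
\P(Y_1(1)=0\mid W=1)=1-\varepsilon,\qquad\P(Y_1(1)=0\mid W=0)=\varepsilon,\qquad 0<\varepsilon<1/2 .
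\]
Let $Y_1(0)=\xi Y_1(1)$ and $Y_2(1)=Y_2(0)=\xi'$, where $\xi$ and $\xi'$ are fair coins, independent of each other and of $(W,Y_1(1))$. The experimental population has the same distribution of potential outcomes, and $Z$ is an independent fair coin. All our assumptions hold with $\Gamma=1$, and $\theta=0$.

\subsection{Results}

Suppose first that compliance is full and LU is imposed. Both cells have $p=1/2$ and $b=1/4$, while $a$ equals $(1-\varepsilon)/2$ for $d=1$ and $\varepsilon/2$ for $d=0$. The bounds \eqref{eq:ps} are $[0,1]$. The sharp bounds of Corollary \ref{cor:lu} are $[1/2-\varepsilon,1/2+\varepsilon]$, so that $\theta\in[-\varepsilon,\varepsilon]$. This contradicts the sharpness claim in Theorem 4.1 of \citet{ps} and the ``only if'' part of their Corollary 4.1.

Table \ref{tab:results} sets $\varepsilon=0.1$ and varies the design and the assumptions. In row (2), each experimental unit independently takes the opposite of its assignment with probability $0.2$, and the researcher assumes nothing about this mechanism. Appendix \ref{sec:calc} gives the calculations.

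\begin{table}[h]\centering
\begin{tabular}{rlcccc}
\hline\hline
&Experiment&MTR&$\Gamma=1$&$\Gamma=2$&$\Gamma\to\infty$\\\hline
(1)&None&No&$[-0.214,0.214]$&$[-0.482,0.482]$&$[-0.679,0.679]$\\
(2)&Noncompliance&No&$[-0.167,0.167]$&$[-0.438,0.438]$&$[-0.625,0.625]$\\
(3)&Full compliance&No&$[-0.100,0.100]$&$[-0.375,0.375]$&$[-0.550,0.550]$\\
(4)&Full compliance&Yes&$\{0\}$&$[0,0.325]$&$[0,0.550]$\\
\hline\hline
\end{tabular}
\caption{Sharp bounds on the ATETS. For row (3) with $\Gamma=1$, \eqref{eq:ps} gives $[-0.5,0.5]$.}
\label{tab:results}
\end{table}

The bounds in row (3) are informative exactly when $\Gamma<11/3$. In this design, a sizable failure of LU thus still gives tighter bounds than \eqref{eq:ps} gives under exact LU. Row (1) shows that a restriction on selection can be informative without any experiment. By Theorem \ref{thm:negative}, an experiment without any further restriction cannot.

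\section{Summary}

Under random assignment, external validity, and overlap, we have found the sharp bounds on the ATETS for any horizon and bounded outcome, when compliance is arbitrary and LU fails by a bounded odds ratio. The result corrects and extends the main theorem of \citet{ps}. For binary histories and full compliance, we have also found explicit sharp bounds under MTR.

Our analysis concerns identification only. Inference remains open, as do explicit bounds under MTR with noncompliance or continuous outcomes.

\appendix
\section*{Appendix}
\section{Mathematical Proofs}

We fix regular versions of all conditional distributions and jointly measurable versions of all densities. By overlap, $X$ has the same null sets in the two populations. We write $\E_O$ for the expectation given $G=O$, and $\nu(f)$ for $\int f\,d\nu$.

\subsection{Auxiliary Lemmas}

An \emph{observational law} is a conditional distribution of $(W,H(1),H(0))$ given $(X,G=O)$ that generates the observed measures $M_0$ and $M_1$. It determines $\theta$. It is \emph{admissible} if it extends to a distribution of all the variables that satisfies the maintained assumptions and generates both samples. The first lemma is a version of the envelope condition in \citet[Theorem 1]{obradovic}; see also \citet{kitagawa}.

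\begin{lemma}\label{lem:extension}
An observational law is admissible under Assumptions \ref{ass:ra} and \ref{ass:ev} if and only if, for all $w$, $z$, and almost all $x$,
\begin{equation}\label{eq:envelope}
\P(S(w)\in\cdot\mid X=x,G=O)\ge\eta_{wz}(\cdot\mid x).
\end{equation}
Under full compliance, the extension can be chosen so that $(H(1),H(0))$ has the same law given $(X,Z,G=E)$ as given $(X,G=O)$.
\end{lemma}

\begin{proof}
Let $L_w$ be the law of $H(w)$ given $(X=x,G=O)$. Under the two assumptions, it is also the law given $(X=x,Z=z,G=E)$. Since $S=S(w)$ when $W=w$, \eqref{eq:envelope} is necessary.

For sufficiency, keep the observed law of $(G,X,Z)$ and fix $(x,z)$. Let $q_w$ be the total mass of $\eta_{wz}$, so that $q_0+q_1=1$. Let $\zeta_w\in[0,1]$ be the density of $\eta_{wz}$ with respect to the law of $S$ under $L_w$. In the experiment, set $W=w$ with probability $q_w$, and then draw independently
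\[
H(w)\sim\zeta_w(S)L_w/q_w,\qquad H(1-w)\sim(1-\zeta_{1-w}(S))L_{1-w}/q_w .
\]
Both are probability measures when $q_w>0$, and both numerators vanish when $q_w=0$. This construction generates $\eta_{wz}$. The law of $H(w)$ is $\zeta_wL_w+(1-\zeta_w)L_w=L_w$ for every $z$, so both assumptions hold.

Under full compliance, $\eta_{ww}$ is a probability measure, so \eqref{eq:envelope} is an equality for $z=w$. We may then draw $(H(1),H(0))$ from its observational law given $X$, independently of $Z$, and set $W=Z$.
\end{proof}

For a nonnegative measurable $\omega(x,h)$, let $\bar\omega(x,s)$ denote its mean given $(S=s,X=x,W=w,G=O)$. Define the convex set
\[
\Omega_w=\big\{\omega\ge0:\ M_w(\omega\mid X)=p_{1-w}(X),\ \ \bar\omega\ge\ell_w,\ \ \bar\omega/\Gamma\le\omega\le\Gamma\bar\omega\ \text{ a.s.}\big\}.
\]

\begin{lemma}\label{lem:weights}
Let Assumptions \ref{ass:ra}, \ref{ass:ev}, and \ref{ass:blc} hold. Then $n_{wz}$ exists, $\delta_w\ge0$, and $\Omega_w\neq\emptyset$. Moreover:\\
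(i) An observational law is admissible if and only if, for $w=0,1$, the measure $Q_w=\P(H(w)\in\cdot\,,W\ne w\mid X,G=O)$ equals $\omega M_w$ for some $\omega\in\Omega_w$.\\
(ii) For every bounded measurable $f(x,h)$,
\[
\sup_{\omega\in\Omega_w}\E_O[M_w(\omega f\mid X)]=\E_O[R_w(f(X,\cdot)\mid X)].
\]
(iii) Under full compliance, \eqref{eq:capacity} holds. In each cell, for $f$ with finitely many values and $r_0\le\min f$,
\begin{equation}\label{eq:layer}
R_w^d(f)=r_0p+\int_{r_0}^\infty\up_w(f>r)\,dr,\qquad -R_w^d(-f)=r_0p+\int_{r_0}^\infty\lo_w(f>r)\,dr .
\end{equation}
\end{lemma}

\begin{proof}
Part (i): The law of $H(w)$ given $X$ is $M_w+Q_w$. The positivity in Assumption \ref{ass:blc} says that $Q_w\ll M_w$. By Bayes' rule, $\omega_w$ is then the density $dQ_w/dM_w$, and $\bar\omega_w$ is its conditional mean given $S$. Hence the law of $S(w)$ has density $1+\bar\omega_w$ with respect to the $S$-marginal of $M_w$. Applied to the true law, \eqref{eq:envelope} shows that $n_{wz}$ exists. For any law with $Q_w\ll M_w$, \eqref{eq:envelope} reads $1+\bar\omega_w\ge\max_zn_{wz}$, which is $\bar\omega_w\ge\ell_w$. This proves (i). The true law gives an element of $\Omega_w$, and therefore $\delta_w\ge0$.

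Part (ii): Write $\omega=\bar\omega\lambda$, where $\lambda\in[1/\Gamma,\Gamma]$ has conditional mean one given $(s,x)$. For every $q$,
\begin{equation}\label{eq:lambda}
\lambda f\le\lambda q+\Gamma(f-q)_+-\Gamma^{-1}(q-f)_+ .
\end{equation}
So the conditional mean of $\lambda f$ is at most $\rho_w(f)$. To attain this value, follow \citet{dg}. Let $q$ be the conditional $\Gamma/(1+\Gamma)$-quantile of $f$. Set $\lambda=\Gamma$ on $\{f>q\}$ and $\lambda=1/\Gamma$ on $\{f<q\}$. The conditional probability of $\{f>q\}$ is at most $1/(1+\Gamma)$, and that of $\{f\ge q\}$ is at least $1/(1+\Gamma)$. Hence some value in $[1/\Gamma,\Gamma]$ on $\{f=q\}$ gives $\lambda$ conditional mean one. This $\lambda$ is measurable and gives equality in \eqref{eq:lambda}.

It remains to choose $\bar\omega$. The function $\bar\omega-\ell_w$ is nonnegative and has $M_w$-integral $\delta_w$, so $M_w(\bar\omega\rho_w(f)\mid x)\le R_w(f\mid x)$. For $\epsilon>0$, let $U$ be the set of $(s,x)$ at which $\rho_w(f)$ exceeds its essential supremum minus $\epsilon$. This set is measurable, since the essential supremum exceeds $r$ exactly when $M_w(1\{\rho_w(f)>r\}\mid x)>0$. The choice $\bar\omega=\ell_w+\delta_w1_U/M_w(1_U\mid x)$ comes within $\epsilon$ of $R_w(f\mid x)$ for every $x$.

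Part (iii): For $d=w$, \eqref{eq:layer} is the usual tail formula for an integral. Let $d\ne w$. Under full compliance, \eqref{eq:envelope} is an equality for $z=w$. Thus $\bar\omega=\ell_w$, $\delta_w=0$, and $\sigma_w$ is the $S$-marginal of $\ell_wM_w$. Every feasible $\lambda$ gives a set of conditional probability $\kappa$ a weight of at most $\min\{\Gamma\kappa,1-(1-\kappa)/\Gamma\}$. The $\lambda$ constructed above attains this bound for all the sets $\{f>r\}$ at once. Indeed, it equals $\Gamma$ on $\{f>r\}$ if $r\ge q$, and it equals $1/\Gamma$ on $\{f\le r\}$ if $r<q$. Taking $f=1_C$ gives \eqref{eq:capacity}, and the tail formula gives the first identity in \eqref{eq:layer}. The maximizer for $-f$ minimizes the weight of every set $\{f\ge r\}$, which gives the second.
\end{proof}

In each model of this paper, the admissible laws form a convex set. The parameter is $\theta=\mathsf N/\mathsf D$, where
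\[
\mathsf N=\E_O[A(1)(Y(1)-Y(0))],\qquad \mathsf D=\E_O[A(1)]\in[D_0,1]
\]
are affine in the law. Hence $\theta$ is continuous along mixtures, and the identified set is an interval.

\subsection{Proof of Theorem \ref{thm:negative}}\label{sec:pf_negative}

\begin{proof}
Start from the true observational law. Form three new laws by overwriting the unobserved final outcome $Y(1-W)$ with $1-W$, with $W$, and with $Y(W)$, respectively. The observed data, $S(0)$, $S(1)$, and $A(1)$ do not change, so all three laws are admissible by Lemma \ref{lem:extension}. For every individual, $Y(1)-Y(0)$ is larger by exactly one under the first law than under the second, and it is zero under the third. The same is therefore true of $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf_main}

\begin{proof}
Step 1 (the ratio). Let $F^*(\tau)=\sup(\mathsf N-\tau\mathsf D)$, where the supremum is over admissible laws. This function is finite and convex. For $\tau<\tau'$,
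\[
D_0(\tau'-\tau)\le F^*(\tau)-F^*(\tau')\le\tau'-\tau .
\]
So $F^*$ is continuous and strictly decreasing, and it has a unique zero. Moreover, $F^*(\tau)\le0$ if and only if $\theta\le\tau$ under every admissible law. The zero is therefore $\theta^U$. We fix $\tau$ and show that $F^*(\tau)=F_Y(\tau)$.

\medskip\noindent
Step 2 (the copula). Fix $\omega_0\in\Omega_0$ and $\omega_1\in\Omega_1$. In the cell $(x,d)$, let $\nu_d=M_d$ and $\nu_{1-d}=\omega_{1-d}M_{1-d}$. Both measures have mass $p$. By Lemma \ref{lem:weights}(i), the admissible laws with these weights are exactly the measurable families of couplings of $\nu_1$ and $\nu_0$. For every $y\in[0,1]$,
\begin{equation}\label{eq:trim}
A(1)\big(Y(1)-Y(0)-\tau\big)\le A(1)\big(Y(1)-\tau-y\big)+(y-Y(0))_+ .
\end{equation}
Equality holds if $Y(0)\le y$ whenever $A(1)=1$, and $Y(0)\ge y$ whenever $A(1)=0$.

Some coupling and some $y$ achieve this. Let $\alpha=\nu_1(A)/p$, and let $\chi$ be the quantile function of $Y$ under $\nu_0/p$, with $\chi(0)=0$. For $U$ uniform on $(0,1)$, set $A(1)=1\{U\le\alpha\}$ and $Y(0)=\chi(U)$. Draw $H(1)$ from $\nu_1/p$ conditionally on $A(1)$, draw $H(0)$ from $\nu_0/p$ conditionally on $Y(0)$, and take $y=\chi(\alpha)$. All of this is measurable in $x$.

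Let $\mathcal T$ be the set of measurable functions $y(x)$ with values in $[0,1]$, and put
\[
\mathcal L_d(\omega_{1-d},y)=\E_O\Big[\nu_1\big(A\cdot(Y-\tau-y(X))\big)+\nu_0\big((y(X)-Y)_+\big)\Big],
\]
where $\nu_1$ and $\nu_0$ are those of the cell $(X,d)$. The cells with $d=1$ involve only $\omega_0$, and those with $d=0$ involve only $\omega_1$. Consequently,
\begin{equation}\label{eq:supmin}
F^*(\tau)=\sum_{d=0}^1\ \sup_{\omega\in\Omega_{1-d}}\ \min_{y\in\mathcal T}\ \mathcal L_d(\omega,y).
\end{equation}

\noindent
Step 3 (minimax). We use the following case of \citet[Theorem 2]{fan}. Let $\mathcal T$ be a compact convex subset of a Hausdorff topological vector space and $\Omega$ a nonempty convex set. If a real function on $\Omega\times\mathcal T$ is concave in its first argument, and convex and lower semicontinuous in its second, then $\sup_\Omega\min_{\mathcal T}=\min_{\mathcal T}\sup_\Omega$.

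Our $\mathcal T$ is closed, bounded, and convex in the $L^2$ space of the law of $X$ given $G=O$, so it is weakly compact. The function $\mathcal L_d$ is affine in $\omega$. It is convex and Lipschitz in $y$, hence weakly lower semicontinuous. We may therefore exchange the supremum and the minimum in \eqref{eq:supmin}. By Lemma \ref{lem:weights}(ii),
\[
F^*(\tau)=\sum_{d=0}^1\min_{y\in\mathcal T}\E_O\Big[R_1^d\big(A\cdot(Y-\tau-y(X))\mid X\big)+R_0^d\big((y(X)-Y)_+\mid X\big)\Big].
\]

\noindent
Step 4 (conclusion). Since $|R_w^d(f)-R_w^d(f')|\le\sup|f-f'|$, the integrand is Lipschitz in the value $y(X)$ with constant two. Choosing, for each $x$, the first best point of a fine finite grid gives a measurable $y(x)$ that is uniformly close to optimal. Hence the minimum passes inside the expectation, and $F^*=F_Y$.

Replacing $Y$ by $1-Y$ changes the sign of $\theta$ and leaves the admissible laws unchanged. This gives the lower bound. Without an experiment, \eqref{eq:envelope} is absent. Parts (i) and (ii) of Lemma \ref{lem:weights}, and the four steps above, then hold with $\ell_w=0$.
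\end{proof}

\subsection{Proof of Corollary \ref{cor:binary}}\label{sec:pf_binary}

\begin{proof}
For binary $Y$, we have $R_0^d((y-Y)_+)=ym$. Put $\beta=-\tau-y$. The function $A\cdot(Y+\beta)$ equals $1+\beta$ on $C_1$, $\beta$ on $C_0$, and zero elsewhere. By \eqref{eq:layer},
\[
R_1^d\big(A\cdot(Y+\beta)\big)=
\begin{cases}
\up_1(C_1)+\beta\,\up_1(C)&\text{if }\beta\ge0,\\
(1+\beta)\,\up_1(C_1)+\beta\,\lo_1(C_0)&\text{if }-1\le\beta\le0,\\
(1+\beta)\,\lo_1(C)-\lo_1(C_0)&\text{if }\beta\le-1 .
\end{cases}
\]
The minimum in \eqref{eq:F} is thus attained in $\{0,1-\tau,1\}$ if $\tau\in[0,1]$, and in $\{0,-\tau,1\}$ if $\tau\in[-1,0]$. On either interval, each of the three candidate values is affine in $\tau$, so $F_Y$ is concave there. It is also convex by Theorem \ref{thm:main}. Hence it is affine on each interval. Direct evaluation gives $F_Y(0)=K$, $F_Y(1)=-K^+$, and $F_Y(-1)=K^-$. Since $\theta^U\in[-1,1]$, linear interpolation gives the formulas. The denominators are positive because $F_Y$ is strictly decreasing.
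\end{proof}

\subsection{Proof of Corollary \ref{cor:lu}}\label{sec:pf_lu}

\begin{proof}
For $\Gamma=1$, we have $\up_w=\lo_w$, $\up_1(C)=a$, and $m=p-b$. In Corollary \ref{cor:binary}, both denominators then equal $\avg{a}$, and $K=\avg{\up_1(C_1)-(a+b-p)_+}$. Since $\E[Y(1)\mid A(1)=1,G=O]=\avg{\up_1(C_1)}/\avg{a}$, this gives the lower bound. The same argument for $1-Y$ gives the upper bound $1-\avg{(a-b)_+}/\avg{a}$.

For (i), note that $\avg{\psi_+}\ge\avg{\psi}_+$, with equality if and only if $\psi\ge0$ almost everywhere or $\psi\le0$ almost everywhere. Apply this to $a+b-p$ and to $a-b$.

For (ii), the width is $\avg{\min\{a,p-a,b,p-b\}}/\avg{a}$. It is less than one exactly when $a>\min\{p-a,b,p-b\}$ with positive probability. The term $p-a$ can be dropped, since $a>p-a$ implies $a>p/2\ge\min\{b,p-b\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mtr}}\label{sec:pf_mtr}

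\begin{proof}
Step 1 (the problem in one cell). Fix $(x,d)$ and let $\mathcal K_d=\{M_d\}$. For $w\ne d$, let $\mathcal K_w$ consist of the measures $\nu$ on $\{0,1\}^T$ with $\nu(S=s)=\sigma_w(s)$ for all $s$ and, if $\Gamma<\infty$,
\[
\sigma_w(s)\kappa_w(h\mid s)/\Gamma\le\nu(h)\le\Gamma\sigma_w(s)\kappa_w(h\mid s)\quad\text{whenever }S(h)=s .
\]
The maximum and minimum of $\nu(f)$ over $\mathcal K_w$ are the two right-hand sides in \eqref{eq:layer}. For $\Gamma<\infty$, this was shown in the proof of Lemma \ref{lem:weights}. For $\Gamma=\infty$, put each mass $\sigma_w(s)$ on a maximizer, or a minimizer, of $f$ over $\{S=s\}$.

Let $\Pi$ be the set of measures $\pi(u,v)$ on the pairs $u\ge v$ whose marginals satisfy $\nu_1\in\mathcal K_1$ and $\nu_0\in\mathcal K_0$. Here $u$ stands for $H(1)$ and $v$ for $H(0)$. By Lemmas \ref{lem:extension} and \ref{lem:weights}, the admissible laws under MTR are the measurable choices of one $\pi\in\Pi$ in each cell. The last statement of Lemma \ref{lem:extension} ensures that MTR also holds in the experimental population. Put
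\[
N=\pi(\be,\bz),\qquad J=\pi(\bz,\bz)+\pi(\be,\be).
\]
The only histories $v\le\be$ are $\bz$ and $\be$. Hence $N+J=\nu_1(\{\bz,\be\})$ and $\theta=\avg{N}/\avg{N+J}$.

The linear programs below have constraint matrices that do not depend on $x$, and right-hand sides that are measurable in $x$. Taking the first optimal basic solution in a fixed list of bases makes every choice of $\pi$ measurable.

\medskip\noindent
Step 2 (duality and part (i)). For functions $c(u,v)$ and $g(v)$, let
\[
\varphi(u)=\max_{v\le u}\{c(u,v)+g(v)\},\qquad I(r)=\up_1(\varphi>r)-\lo_0(g>r).
\]
Attach the multiplier $g$ to the constraint that the second marginal of $\pi$ equals $\nu_0$. The remaining constraints on $(\pi,\nu_0)$ define a nonempty polytope, so linear programming duality and \eqref{eq:layer} give
\begin{equation}\label{eq:dual}
\sup_{\pi\in\Pi}\pi(c)=\inf_g\Big\{\max_{\nu_1\in\mathcal K_1}\nu_1(\varphi)-\min_{\nu_0\in\mathcal K_0}\nu_0(g)\Big\}=\inf_g\int_{\mathbb R}I(r)\,dr ,
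\end{equation}
with value $-\infty$ if $\Pi$ is empty. Adding a constant to $g$ has no effect, so we take $g(\bz)=0$.

Let $B_r$ be the smallest upper set containing $\{g>r\}$. For $r<0$, it contains all histories. For $r\ge0$, it belongs to $\mathcal B$, and it contains $\be$ if and only if $g(\be)>r$. We always have $I(r)\ge\up_1(\varphi>r)-\lo_0(B_r)$. Under \eqref{eq:test}, it follows that
\begin{equation}\label{eq:nonneg}
I(r)\ge0\quad\text{whenever }\{\varphi>r\}\supset B_r .
\end{equation}
For $c=0$, this inclusion holds for all $r$, so \eqref{eq:dual} is nonnegative and $\Pi\ne\emptyset$. Conversely, any $\pi\in\Pi$ has $\lo_0(B)\le\nu_0(B)\le\nu_1(B)\le\up_1(B)$ for every upper set $B$. This proves (i). We assume \eqref{eq:test} from now on.

\medskip\noindent
Step 3 (validity of the four bounds). Let $\pi\in\Pi$ and $B\in\mathcal B$. First, $N\ge\nu_1(\be)-\nu_0(\be)$, so $N\ge N^L$. Second, the events $\{(u,v)=(\be,\bz)\}$ and $\{v\in B\}$ are disjoint, and each implies $u\in B\cup\be$. Thus $N+\nu_0(B)\le\nu_1(B\cup\be)$, and $N\le N^U$. Third, $\pi(\bz,\bz)=\nu_1(\bz)$, and $v\in B$ implies either $u\in B\setminus\be$ or $u=v=\be$. Thus $\pi(\be,\be)\ge\nu_0(B)-\nu_1(B\setminus\be)$, and $J\ge J^L$. Fourth, if $B\cap C=\emptyset$, then $\nu_1(C)\le\nu_1(B\cup C)-\nu_0(B)$, so $\nu_1(C)\le V(C)$. Since $J\le\nu_1(\bz)+\min\{\nu_1(\be),\nu_0(\be)\}$, we get $J\le J^U$.

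\medskip\noindent
Step 4 (each bound is attained). By \eqref{eq:dual}, it suffices to bound $\int I$ from below for every $g$. In all four cases, $c(u,v)=0$ for $u\notin\{\bz,\be\}$. For such $u$, we therefore have $\varphi(u)>r$ if and only if $u\in B_r$.

(a) Let $\pi(c)=N$. Then $\varphi(\bz)=0$ and $\varphi(\be)=\max\{1,g(\be)\}$, so \eqref{eq:nonneg} applies to every $r$. For $r\in[0,1)$, we have $\{\varphi>r\}\supset B_r\cup\be$, so $I(r)\ge N^U$. Hence $\max N=N^U$.

(b) Let $\pi(c)=-N$. Then $\varphi(\bz)=0$ and $\varphi(\be)=\max\{-1,g(\be)\}$. The inclusion in \eqref{eq:nonneg} fails only if $r\in[-1,0)$ and $g(\be)\le r$. In that case, $\{\varphi>r\}$ is the complement of $\be$, and it contains $\{g>r\}$. So $I(r)\ge\up_0(\be)-\lo_1(\be)\ge-N^L$. As $N^L\ge0$, we obtain $\int I\ge-N^L$. Hence $\min N=N^L$.

(c) Let $\pi(c)=-J$. Then $\varphi(\bz)=-1$ and $\varphi(\be)=\max\{0,g(\be)-1\}$. The inclusion in \eqref{eq:nonneg} fails on only two sets of values of $r$. If $r\in[-1,0)$, then $\{\varphi>r\}$ is the complement of $\bz$, and $I(r)\ge-\lo_1(\bz)$. If $r\ge0$ and $g(\be)-1\le r<g(\be)$, then $\{\varphi>r\}=B_r\setminus\be$, and
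\[
I(r)\ge-\max_{B\in\mathcal B}\big\{\lo_0(B)-\up_1(B\setminus\be)\big\}.
\]
The second set has length at most one, and the maximum is nonnegative because $\emptyset\in\mathcal B$. Thus $\int I\ge-J^L$, and $\min J=J^L$.

(d) Let $\pi(c)=J$. Then $\varphi(\bz)=1$ and $\varphi(\be)=\max\{0,g(\be)+1\}$, so $I\ge0$ everywhere. Since $\int_{\mathbb R}I=\int_0^1\sum_{j\in\mathbb Z}I(r+j)\,dr$, it suffices to show that the sum is at least $J^U$ for each $r\in[0,1)$. For such $r$, we have $\{\varphi>r\}\supset B_r\cup\bz$, so $I(r)\ge V(\bz)$. There are three cases.
\begin{itemize}
\item If $g(\be)\le r-1$, then $I(r-1)=p-\lo_0(g>r-1)\ge\up_0(\be)$.
\item If $r-1<g(\be)\le r$, then $\be\in\{\varphi>r\}\setminus B_r$, so $I(r)\ge V(\{\bz,\be\})$.
\item If $g(\be)>r$, take the integer $j\ge1$ with $r+j-1<g(\be)\le r+j$. Then $\be\in\{\varphi>r+j\}\setminus B_{r+j}$, so $I(r+j)\ge V(\be)$.
\end{itemize}
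In each case, the sum is at least one of the three terms that define $J^U$. Hence $\max J=J^U$.

\medskip\noindent
Step 5 (joint attainment). Represent $\Pi$ as the set of feasible flows in a network with four layers of nodes:
\[
\text{values of }S(1)\ \longrightarrow\ \text{histories }u\ \longrightarrow\ \text{histories }v\ \longrightarrow\ \text{values of }S(0).
\]
The supplies in the first layer and the demands in the last are the $S$-marginals fixed by $\mathcal K_1$ and $\mathcal K_0$. The arc $S(u)\to u$ carries $\nu_1(u)$, and the arc $v\to S(v)$ carries $\nu_0(v)$, each within the bounds from Step 1. These bounds coincide on the observed side. For $u\ge v$, the arc $u\to v$ carries $\pi(u,v)\ge0$. Consider the objective
\[
N-\tau(N+J)=\pi(\be,\bz)-\tau\nu_1(\bz)-\tau\nu_1(\be).
\]
A feasible flow maximizes a linear objective if and only if its residual network has no simple directed cycle with positive gain \citep[Theorem 9.1]{amo}.

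The number $\tau$ appears on only two arcs. They leave the same node, because $S(\bz)=S(\be)$. A simple cycle that uses both arcs traverses one forward and the other backward. Every simple cycle therefore has gain $i-\tau j$ with $i\in\mathbb Z$ and $j\in\{-1,0,1\}$. If such a gain is nonpositive at $\tau=1/2$, it is nonpositive on all of $[0,1]$. So a maximizer at $\tau=1/2$ is also a maximizer at $\tau=0$, where the objective is $N$, and at $\tau=1$, where it is $-J$. By Step 4, it has $(N,J)=(N^U,J^L)$. In the same way, a minimizer at $\tau=1/2$ has $(N,J)=(N^L,J^U)$.

Finally, $\avg{N}/\avg{N+J}$ is nondecreasing in $\avg{N}$ and nonincreasing in $\avg{J}$, and $\avg{N+J}\ge D_0$ under every admissible law. Choosing these flows in every cell attains the two endpoints in (ii), and their mixtures attain all values in between.
\end{proof}

\section{Computation of the Numerical Illustration}\label{sec:calc}

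Let $\varepsilon=0.1$ and $\gamma=1-1/(2\Gamma)$. The final outcome is a fair coin given $(S,W)$. Hence $\rho_0((y-Y)_+)=\gamma y$ for both values of $s$, while $\rho_1(A\cdot(Y-\tau-y))$ equals $\gamma-\tau-y$ at $s=0$ and zero at $s=1$. The cell $d=1$ contributes to \eqref{eq:F} the amount
\[
\min_{y\in[0,1]}\{0.45(1/2-\tau-y)+\gamma y/2\}=\min\{0.225,\gamma/2-0.225\}-0.45\tau .
\]
In rows (1), (2), and (3), the measure $\ell_1M_1$ gives $s=0$ the masses $0$, $0$, and $0.05$, and $\delta_1$ equals $0.5$, $0.15$, and $0$. In the cell $d=0$, we thus minimize $y/4$ plus, respectively,
\[
0.5(\gamma-\tau-y)_+,\qquad 0.15(\gamma-\tau-y)_+,\qquad 0.05(\gamma-\tau-y).
\]
For $0\le\tau\le\gamma$, the minimum is $\mu(\gamma-\tau)$ with $\mu=0.25$, $0.15$, and $0.05$. Since the design is symmetric in $Y$ and $1-Y$,
\[
\theta^U=-\theta^L=\frac{\min\{0.225,\gamma/2-0.225\}+\mu\gamma}{0.45+\mu}.
\]
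For $\mu=0.05$, this is less than $1/2$ exactly when $\gamma<19/22$, that is, $\Gamma<11/3$.

In row (4), the survival rate is identified as $1/2$. The lower bound is zero because the true $\theta$ is zero. Checking the five members of $\mathcal B$ gives $N^U=\min\{0.225,\gamma/2-0.25\}$ for $d=1$, and $N^U=\min\{0.05\gamma,\gamma/2-0.25\}$ for $d=0$. The upper bound is twice their sum.

\end{document}
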